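# Learning Pairwise Bridges of Binary Markov Random Fields via Glauber Dynamics: Logarithmic Time in Equilibrium and a Cube-Root Barrier Out of It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to find the $s$ edges between two known partitions of a binary Markov random field on $m$ variables, when the potentials inside the partitions are arbitrary. The inter-partition interactions are assumed to be pairwise, with weights bounded away from zero and bounded local fields at their endpoints. Exponentially many independent samples can be required, so we turn to Glauber dynamics. First, we prove that in equilibrium, correlations between the partitions change at a speed controlled by the inter-partition degree alone. Second, we deduce that $O(\log m)$ closely spaced snapshots of one stationary trajectory reveal all these edges. This is optimal, does not depend on $s$, and needs no mixing assumption. Third, we show that this is impossible from an arbitrary initial state. We construct two fields, of size polynomial in $s$, that differ in an inter-partition edge and cannot be distinguished in time $c(s/\log s)^{1/3}$. The exponent is optimal: time $O(s^{1/3}\log m)$ suffices when all updates are observed.

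## 1 Introduction

The variables of a Markov random field (MRF) often fall into two groups, and only the links between the groups are of interest. Liu, Suzuki and Sugiyama (2015) proposed to learn these *bridges* without modelling either group. They fit a sparse pairwise model to the partitioned ratio (PR), which is the joint distribution divided by the product of its two marginals. Their guarantee asks for order $d^2\log m$ independent samples, where $d\ge s$ is the number of pairwise factors. It assumes that the PR is exactly pairwise and that the Fisher information is incoherent, and its constants depend on a bound on the PR.

How far can such a guarantee be pushed? The best one could hope for is $O(\log m)$ observations, however many bridges there are and whatever happens inside the partitions.

Independent samples cannot deliver this. We show that consecutive samples of a Gibbs sampler can, provided that it is in equilibrium. Without equilibrium, the optimal dependence on the number of bridges is a cube root. For binary fields with pairwise bridges of fixed strength and bounded local fields at their endpoints, the results are as follows.

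| Data | Necessary | Sufficient |
|---|---|---|
| Independent samples | $e^{\Omega(s)}$ samples, if $m\ge 3s$ | not studied here |
| One stationary trajectory | time $\Omega(\log m)$ | time $O(\log m)$, from snapshots |
| One trajectory, arbitrary start | time $\Omega((s/\log s)^{1/3})$, if $m\ge s^{14}$ | time $O(s^{1/3}\log m)$, from all updates |

The first row is a routine collision argument. The other two are the contribution of this paper.

Both come down to one question: can the two partitions imitate an edge $(u,v)$ by passing the values of $X_u$ and $X_v$ over the other bridges? Out of equilibrium they can, with a delay of about $s^{-1/3}$ and no faster. In equilibrium, additional bridges do not help them.

Section 2 fixes the model, and Section 3 proves two limits on communication between the partitions. Section 4 gives the estimators, and Section 5 states the upper and lower bounds. Earlier work is discussed in Section 6 and the hard examples are built in Section 7. The remaining proofs are in Section 9.

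## 2 Background

### 2.1 Background and Motivation

Let $T_1,T_2$ be a known partition of $\{1,\dots,m\}$. A strictly positive distribution on $\{\pm1\}^m$ with a pairwise PR has the form

$$P(x)\propto\exp\Big(F_1(x_{T_1})+F_2(x_{T_2})+\sum_{u\in T_1,\,v\in T_2}\theta_{uv}x_ux_v\Big).\tag{1}$$

We work with (1) directly and do not require the PR to be pairwise. The functions $F_1,F_2$ are unknown and may contain interactions of every order.

The usual way to detect an edge from dynamics is to wait for a short interval in which no other neighbour of $u$ is updated. Here $u$ may have order $m$ neighbours, so its conditional distribution can change completely in time $1/m$. Our estimators use much longer intervals.

### 2.2 Definitions

**Notations.** Write $\mu_u(x)=\mathbb E[X_u\mid x_{\setminus u}]=\tanh h_u(x)$, and call $h_u$ the local field. The set $E_\vee$ consists of the pairs $(u,v)\in T_1\times T_2$ that are conditionally dependent given all other variables. Under (1), it is the support of $\theta$. Let $\partial u$ be the neighbours of $u$ in $E_\vee$. A variable with $\partial u\ne\emptyset$ is a *boundary* variable.

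**Definition 1 (Model Class).** For $0<\beta\le\Lambda$ and $s\ge1$, the class $\mathcal P(m,s,\beta,\Lambda)$ contains the distributions (1) such that

- $|E_\vee|\le s$, and $|\theta_{uv}|\ge\beta$ on $E_\vee$;
- $|h_u(x)|\le\Lambda$ for every boundary variable $u$ and every $x$.

Maximizing $|h_u|$ over the opposite partition shows that $|\partial u|\le\Lambda/\beta$.

**Definition 2 (Glauber Dynamics).** Each variable has an independent rate-one Poisson clock. When its clock rings, the variable is resampled from its conditional distribution. A *snapshot* is a state $X(t)$. The *record* consists of the initial state and all ring times, ring locations and outcomes, including outcomes that change nothing. The trajectory is *in equilibrium* if $X(0)\sim P$.

Inner products and norms are those of $L^2(P)$. Let $\mathsf E_u$ be conditional expectation given $x_{\setminus u}$, and let $Q_u=I-\mathsf E_u$, an orthogonal projection. Put

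$$H_i=\sum_{u\in T_i}Q_u,\qquad H=H_1+H_2,\qquad \mathcal E_i(f)=\langle f,H_if\rangle=\sum_{u\in T_i}\|Q_uf\|^2,$$

and $\mathcal E=\mathcal E_1+\mathcal E_2$. The dynamics is reversible, with transition operator $K_t=e^{-tH}$.

## 3 Communication over Bridges

### 3.1 In Equilibrium

The first limit involves neither the number of bridges nor the potentials.

**Theorem 1.** Let $P$ be any strictly positive distribution on $\{\pm1\}^m$ with $|\partial u|\le\Delta$ for all $u$. For all functions $f,g$ and all $t\ge0$,

$$|\langle K_tf-f,g\rangle|\le\sqrt t\left(\tfrac12\sqrt\Delta\,\|f\|\|g\|+\sqrt{\mathcal E_2(f)/2}\,\|g\|+\|f\|\sqrt{\mathcal E_1(g)/2}\right).$$

In particular, if $f$ depends only on $x_{T_1}$ and $g$ only on $x_{T_2}$, a time lag $t$ changes their correlation coefficient by at most $\frac12\sqrt{\Delta t}$. This is so even when $f$ and $g$ each decorrelate in time $1/m$.

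**Proof.** Take $u\in T_1$ and $v\in T_2$. If $(u,v)\notin E_\vee$, conditional independence makes $Q_u$ and $Q_v$ commute, so $Q_uQ_v+Q_vQ_u\succeq0$. For any pair, $(Q_u+Q_v)^2\succeq0$ gives $Q_uQ_v+Q_vQ_u\succeq-Q_u-Q_v$. Summing over pairs,

$$H_1H_2+H_2H_1\succeq-\Delta H.$$

Let $f_r=K_rf$. Then

$$\frac{d}{dr}\mathcal E_2(f_r)=-\langle f_r,(HH_2+H_2H)f_r\rangle\le-2\|H_2f_r\|^2+\Delta\,\mathcal E(f_r).$$

Also $\int_0^t\mathcal E(f_r)\,dr=\frac12(\|f\|^2-\|f_t\|^2)\le\frac12\|f\|^2$. Integrating the previous display therefore gives

$$\int_0^t\|H_2f_r\|^2dr\le\tfrac12\mathcal E_2(f)+\tfrac14\Delta\|f\|^2.$$

Finally,

$$|\langle f-f_t,g\rangle|=\Big|\int_0^t\langle (H_2+H_1)f_r,g\rangle\,dr\Big|\le\int_0^t\Big(\|H_2f_r\|\|g\|+\sqrt{\mathcal E(f_r)\mathcal E_1(g)}\Big)dr.$$

Apply Cauchy–Schwarz in $r$ and the two integral bounds. $\square$

### 3.2 Out of Equilibrium

From a fixed initial state, we compare $T_1$ with what it would do if $T_2$ stood still.

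**Theorem 2.** Let $P\in\mathcal P(m,s,\beta,\Lambda)$, $X(0)=x$, $0<\tau\le1$ and $v\in T_2$. Let $R$ indicate that $v$ rings in $(0,\tau]$. For $j\in\{0,1\}$, let $\mathbb P_j$ be the law of the dynamics given $R=j$. Let $\mathbb F$ be the law of the record of $T_1$ on $[0,2\tau]$ when $T_2$ is frozen at $x_{T_2}$. The law of this record under $\mathbb P_j$ has Kullback–Leibler divergence at most

$$C(\tau+s\tau^3)$$

from $\mathbb F$, where $C$ depends only on $\beta,\Lambda$.

A direct coupling gives only $s\tau^2$, the order of the number of edges whose endpoints both ring. The extra factor $\tau$ appears because $T_1$ does not know which edges these are.

**Proof.** Put $\Delta=\Lambda/\beta$ and $p_w=(1+\mu_w)/2$. Let $\mathcal G_t$ be the record of $T_1$ before time $t$, and let $B_z$ be the event that $z$ rings in $(0,2\tau]$.

Let $\mathbb Q$ be the law of the dynamics conditioned on an event determined by the clocks of $T_2$. The clocks of $T_1$ remain rate-one Poisson clocks, with increments independent of the past. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. The chain rule over successive outcomes gives

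$$\begin{aligned}\mathrm{KL}(\mathbb Q|_{\mathcal G_{2\tau}}\,\|\,\mathbb F)&=\sum_{w\in T_1}\int_0^{2\tau}\mathbb E_{\mathbb Q}\,\mathrm{kl}\Big(\mathbb E_{\mathbb Q}[p_w(X(t))\mid\mathcal G_t]\ \Big\|\ p_w(X_{T_1}(t),x_{T_2})\Big)dt\\&\le C\sum_{w\in T_1}\int_0^{2\tau}\mathbb E_{\mathbb Q}\Big[\mathbb Q\big(\textstyle\bigcup_{z\in\partial w}B_z\mid\mathcal G_t\big)^2\Big]dt.\end{aligned}\tag{2}$$

For the inequality, note that non-boundary variables contribute zero. For the others, use $\mathrm{kl}(p\|p')\le(p-p')^2/(p'(1-p'))$ and $|h_w|\le\Lambda$.

We apply (2) twice. Let $Z$ be the set of boundary variables of $T_2$ other than $v$, and let $B=(1_{B_z})_{z\in Z}$.

First take $\mathbb Q=\mathbb P_j(\cdot\mid B)$. At most $\Delta+\sum_{z\in Z}|\partial z|1_{B_z}$ summands are nonzero, and the mean of this count is at most $\Delta+2s\tau$. Mutual information is at most the mean divergence of the conditional laws from any fixed law. Hence, under $\mathbb P_j$,

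$$I(B;\mathcal G_{2\tau})\le C(\tau+s\tau^2).$$

The coordinates of $B$ are independent, so $\sum_z I(1_{B_z};\mathcal G_t)\le I(B;\mathcal G_{2\tau})$. Pinsker's inequality bounds the variance of $\mathbb P_j(B_z\mid\mathcal G_t)$ by $\frac12I(1_{B_z};\mathcal G_t)$. Its mean is at most $2\tau$, and $|Z|\le s$. Therefore

$$\sum_{z\in Z}\mathbb E_j\big[\mathbb P_j(B_z\mid\mathcal G_t)^2\big]\le C(\tau+s\tau^2).\tag{3}$$

Now take $\mathbb Q=\mathbb P_j$. The variables $w\in\partial v$ contribute at most $C\tau$ to (2). By a union bound and Cauchy–Schwarz, the integrands of the other variables sum to at most $\Delta^2$ times (3). Integrating over $[0,2\tau]$ proves the claim. $\square$

## 4 Algorithm

Both estimators threshold one statistic for each pair $(u,v)\in T_1\times T_2$. Neither fits a model.

**In equilibrium.** Given snapshots $X^k=X(k\tau)$ for $k=0,\dots,n+1$, correlate an increment of $v$ with the next increment of $u$:

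$$\widehat\Gamma_{uv}=\frac1{n\tau^2}\sum_{k=1}^n(X_v^k-X_v^{k-1})(X_u^{k+1}-X_u^k).\tag{4}$$

Declare an edge when $|\widehat\Gamma_{uv}|>\alpha/2$, where $\alpha=\beta/\cosh^4\Lambda$. This takes $O(m^2n)$ operations.

**From an arbitrary start.** Now the two increments may share a trend, so we use the clock of $v$ as a randomized intervention. Cut the record into $n$ windows of length $2\tau$. In each window, with time measured from its beginning, compute

$$W=-X_v(0)\,(R-q)\,\big(X_u(2\tau)-X_u(\tau)\big),\qquad q=1-e^{-\tau},\tag{5}$$

where $R$ is as in Theorem 2. Declare an edge when the average of $W$ exceeds $\frac12\alpha'q(1-q)\tau$ in absolute value, where $\alpha'=\beta(1-\tanh\Lambda)/\cosh^2\Lambda$.

## 5 Support Consistency

### 5.1 Sufficient Conditions for Bridge Recovery

**Theorem 3.** Let $P\in\mathcal P(m,s,\beta,\Lambda)$, $\Delta=\Lambda/\beta$ and $X(0)\sim P$. There are absolute constants $c,C>0$ such that, if

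$$\tau\le\frac{c\,\alpha^2}{\Delta},\qquad n\ge\frac{C\log(m/\epsilon)}{\alpha^2\tau^2},$$

then estimator (4) returns $E_\vee$ with probability at least $1-\epsilon$.

**Theorem 4.** Let $P\in\mathcal P(m,s,\beta,\Lambda)$, with any initial state. There are $c,C>0$ depending only on $\beta,\Lambda$ with the following property. With $\tau=cs^{-1/3}$ and a record of duration $Cs^{1/3}\log(m/\epsilon)$, estimator (5) returns $E_\vee$ with probability at least $1-\epsilon$.

### 5.2 Necessary Conditions for Bridge Recovery

The lower bounds are stated for $\beta=1$ and $\Lambda=4$. They therefore hold for all $\beta\le1$ and $\Lambda\ge4$.

**Theorem 5.** There is an absolute $c>0$ such that the following holds for all large $s$ and all $m\ge s^{14}$. There are two distributions in $\mathcal P(m,s,1,4)$ with the same partition and different sets $E_\vee$, and a common initial state, whose records of duration

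$$t_{\rm obs}\le c\,(s/\log s)^{1/3}$$

are within total variation distance $1/5$. Every estimator thus fails with probability at least $2/5$ on one of them.

**Proposition 1.** For large $s$ and $m\ge3s$, every estimator using at most $e^{(s-1)/20}$ independent samples fails with probability at least $1/3$ on some $P\in\mathcal P(m,s,1,4)$.

**Proposition 2.** Every estimator using an equilibrium record of duration $t_{\rm obs}$ succeeds with probability at most $\sqrt{2e^{2t_{\rm obs}}/\lfloor m/2\rfloor}$ on some $P\in\mathcal P(m,1,1,4)$.

**Remarks.** For fixed $\beta\le1$ and $\Lambda\ge4$, the optimal observation time is $\Theta(\log m)$ in equilibrium. From an arbitrary start it is $s^{1/3+o(1)}$ when $s^{14}\le m\le s^{O(1)}$. Theorem 3 applies even if the trajectory never leaves a metastable region of exponentially small probability. The examples behind Theorem 5 and Proposition 1 satisfy (1), but we do not claim that their PRs are pairwise.

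## 6 Related Works

The problem comes from Liu, Suzuki and Sugiyama (2015) and its later version, Liu et al. (2016). Gaussian models with one or two dense groups were studied by Yuan and Zhang (2012) and by Ma, Lu and Liu (2017). Model (1) is also an instance of sparse inverse optimal transport, for which the guarantee of Andrade, Peyré and Poon (2024) is exponential in $\|\theta\|_1$. All of these use independent samples, so Theorems 3 and 4 concern a different kind of data. Proposition 1 is a collision argument of a type familiar in conditional independence testing (Canonne et al., 2018).

Bresler, Gamarnik and Shah (2018) introduced structure learning from Glauber records. They used short windows and proved a logarithmic lower bound, of which Proposition 2 is a simple variant. Later work treats general Ising models (Gaitonde and Mossel, 2024), higher-order fields (Gaitonde, Moitra and Mossel, 2025) and Gaussian fields without mixing (Shen et al., 2026; Tirukkonda and Dasarathy, 2026). These results bound the total degree or model the entire conditional distribution. We know of no earlier guarantee of logarithmic observation time that allows arbitrary $F_1,F_2$. Dutt et al. (2021) found that data far from equilibrium can make Ising models easier to learn. Theorems 3 and 5 exhibit the opposite effect in the worst case.

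Several tools are borrowed. Bounding anticommutators of local projections goes back to spectral gap arguments such as Knabe (1988); see Boudou et al. (2006) for particle systems. Section 9.1 uses a forward–backward martingale decomposition in the style of Lyons and Zheng (1988) and a Feynman–Kac bound as in Wu (2000). Doing without mixing by testing against densities of small energy is close in spirit to K. Liu et al. (2024). The tape in Section 7.2 is a Brownian computer in the sense of Bennett (1982).

## 7 Examples

Throughout this section, $\rho=\tanh1$. Unused variables are independent fair signs.

### 7.1 Two Simple Examples

**Proof of Proposition 1.** Let $k=s-1$, and let $M$ be the largest power of two not exceeding $e^{k/8}$. By the Gilbert–Varshamov bound, there are $c_1,\dots,c_M\in\{\pm1\}^k$ at pairwise Hamming distance at least $k/4$.

Give $T_1$ a vector $y\in\{\pm1\}^k$ and a label $z\in\{1,\dots,M\}$ written in binary. Give $T_2$ corresponding variables $y',z'$. Use the log-weight

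$$\langle c_z,y\rangle+\langle y,y'\rangle+\langle c_{z'},y'\rangle.$$

Summing out $y,y'$ gives $(z,z')$ a weight proportional to $\prod_i(1+\rho^3c_{z,i}c_{z',i})$. Hence

$$P(z\ne z')\le M\Big(\frac{1-\rho^3}{1+\rho^3}\Big)^{k/4}\le Me^{-k/5},$$

and the label is uniform given $z=z'$. With at most $e^{k/20}$ samples, every sample has $z=z'$ and no label repeats, except with probability $2e^{-k/40}$.

Add a pair $(u,v)\in T_1\times T_2$. In the first model it has the term $x_ux_v$. In the second it has the terms $a\zeta_zx_u+a\zeta_{z'}x_v$, where $a\in(0,2)$ solves $\tanh^2a=\rho$, and $\zeta\in\{\pm1\}^M$ is drawn uniformly once. The other variables have the same law in both models. On the event above, after averaging over $\zeta$, the sampled pairs $(X_u,X_v)$ are independent with law $(1+\rho x_ux_v)/4$ in both. The two experiments are thus within total variation $2e^{-k/40}$. $\square$

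**Proof of Proposition 2.** Put an edge of weight one on one of $M=\lfloor m/2\rfloor$ disjoint inter-partition pairs. Relative to the edgeless model, the likelihood ratio has one factor $1\pm\rho$ for the initial state and one for each ring of that pair. Each factor has conditional second moment at most $2$. The second moment of the ratio is therefore at most $2\,\mathbb E\,2^{\mathrm{Poisson}(2t_{\rm obs})}=2e^{2t_{\rm obs}}$. Under the edgeless model, some pair is output with probability at most $1/M$. Apply Cauchy–Schwarz to that pair. $\square$

### 7.2 A Relay That Imitates an Edge

We now build the two models of Theorem 5. Set

$$k=\lfloor(s-1)/2\rfloor,\qquad \tau=(C_1\log k/k)^{1/3},\qquad N=k^6,\qquad L=k^8,$$

where $C_1$ is a large absolute constant.

**Ports.** Each partition has $2k+1$ *ports*: $k$ senders, $k$ receivers and one test variable. The test variables are $u\in T_1$ and $v\in T_2$. An edge of weight one joins the $j$-th sender of each partition to the $j$-th receiver of the other.

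**Tapes.** Each partition also has a tape of $L$ cells. A cell consists of three registers, named $+$, $-$ and *lock*, each containing $N$ on/off variables. A tape is *legal* if, for some $\ell\ge0$:

- each of the first $\ell$ cells has exactly one variable on in its two sign registers together, and exactly one on in its lock register;
- cell $\ell+1$, if it exists, has at most one sign variable on and no lock variable on;
- all later cells are off.

The signs of the first $\ell$ cells form the *word* $w$. A sign in cell $\ell+1$ is *pending*.

Cell $i$ is assigned a port $\pi(i)$ as follows. The cells are grouped into *rounds*, and each round assigns $r$ consecutive cells to each port. Here $r$ is the least odd integer above $C_1\log k$. Once all cells of a round are locked, the majority signs of its groups form a *reading* of the ports.

**Potentials.** For port values $y$, define

$$F_i=\begin{cases}A\ell+\langle b(w),y\rangle+a\,y_{\pi(\ell+1)},&\text{legal tape},\\-A,&\text{illegal tape}.\end{cases}\tag{6}$$

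Here $a$ is the pending sign, and the last term is omitted if there is none. The constant $A$ will be large.

The vector $b(w)$ is zero on the receivers. On each sender, it is twice the latest reading of the partition's own test variable.

To define the remaining entry, let $n_0=2(2k+1)r$ and $D=\lfloor N\tau/n_0\rfloor$. Let $M_j$ be the sum of the receivers in the reading taken $jD$ rounds before the latest one. The partition's *guess* of the opposite test variable is

$$g(w)=\operatorname{sign}\big(e^{2\tau}M_0-2e^\tau M_1+M_2\big).\tag{7}$$

Missing readings are taken to be all $+1$, and $\operatorname{sign}0=+1$.

**The two models.** In $P_{\rm on}$, set $\theta_{uv}=1$ and let $b(w)$ vanish on the test variables. In $P_{\rm off}$, set $\theta_{uv}=0$ and let $b(w)$ equal $g(w)$ on the test variable of each partition. Both start with blank tapes and all ports equal to $+1$.

Every local field at a port has magnitude at most $2+1+1=4$. There are at most $2k+1\le s$ inter-partition edges, and $2(2k+1+3NL)\le s^{14}$ variables are used. Both models thus lie in $\mathcal P(m,s,1,4)$ for every finite $A$. Section 9.3 shows that the guesses are wrong for only an $O(\tau)$ fraction of the time.

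## 8 Conclusion

For binary fields with non-degenerate pairwise bridges, one equilibrium trajectory removes all dependence on the number of bridges and on the interior of the partitions. From an arbitrary start, a cube root of the number of bridges is necessary and, up to logarithmic factors, sufficient. The exact logarithmic factors remain open. It is also open whether the lower bound persists when $m$ is proportional to $s$.

## 9 Proofs of Theorems and Lemmas

We use Freedman's (1975) inequality in the following form. If $n$ martingale differences are bounded by $b$ and have conditional variances at most $\sigma^2$, then their sum has magnitude at least $z$ with probability at most

$$2\exp\Big(-\frac{z^2}{2n\sigma^2+2bz/3}\Big).$$

### 9.1 The Proof of Theorem 3

Fix $(u,v)\in T_1\times T_2$. For $w\in\{u,v\}$, define

$$\xi_w=Hx_w=x_w-\mu_w,\qquad a_w=\frac{(I-K_\tau)x_w}{\tau}=\frac1\tau\int_0^\tau K_r\xi_w\,dr.$$

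All these functions are bounded by $2$. Let $x^{u,\pm}$ be $x$ with coordinate $u$ set to $\pm1$, and put

$$\Gamma(x)=-\mathsf E_u(\xi_u\xi_v)(x)=\tfrac12\big(1-\mu_u(x)^2\big)\big(\mu_v(x^{u,+})-\mu_v(x^{u,-})\big).$$

If $\theta_{uv}=0$, then $\Gamma\equiv0$. Otherwise $\operatorname{sign}(\theta_{uv})\Gamma(x)\ge\alpha$ for every $x$. It therefore suffices to show that, with high probability,

$$\Big|\widehat\Gamma_{uv}-\frac1n\sum_{k=1}^n\Gamma(X^k)\Big|<\frac\alpha2.\tag{8}$$

Let $V=a_ua_v+\Gamma$, so that $|V|\le5$. We bound $V$ against slowly varying weights, deduce that its time average is small, and then remove the sampling noise.

**Lemma 1.** There is an absolute $C_0\ge10$ such that, for $\tau\le1$ and every function $\varphi$,

$$|\langle\varphi^2,V\rangle|\le C_0\Big(\sqrt{\Delta\tau}\,\|\varphi\|^2+\|\varphi\|\sqrt{\mathcal E(\varphi)}\Big).$$

**Proof.** For bounded $f$, Jensen's inequality and stationarity give

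$$\|\varphi K_rf-K_r(\varphi f)\|^2\le\|f\|_\infty^2\,\mathbb E\big(\varphi(X(r))-\varphi(X(0))\big)^2\le2r\|f\|_\infty^2\,\mathcal E(\varphi).$$

Hence, for $r,r'\le\tau$,

$$\big|\langle\varphi K_r\xi_u,\varphi K_{r'}\xi_v\rangle-\langle K_{r+r'}(\varphi\xi_u),\varphi\xi_v\rangle\big|\le8\|\varphi\|\sqrt{2\tau\mathcal E(\varphi)}.$$

If $w\in T_2\setminus\partial u$, then $\xi_u$ does not depend on $x_w$, so $Q_w(\varphi\xi_u)=\xi_uQ_w\varphi$. For $w\in\partial u$, use $\|Q_w(\varphi\xi_u)\|\le2\|\varphi\|$. This gives

$$\mathcal E_2(\varphi\xi_u)\le4\mathcal E(\varphi)+4\Delta\|\varphi\|^2,$$

and the same bound holds for $\mathcal E_1(\varphi\xi_v)$. Theorem 1 now yields

$$\big|\langle K_{r+r'}(\varphi\xi_u),\varphi\xi_v\rangle-\langle\varphi^2,\xi_u\xi_v\rangle\big|\le C\sqrt\tau\Big(\sqrt\Delta\,\|\varphi\|^2+\|\varphi\|\sqrt{\mathcal E(\varphi)}\Big).$$

Finally, $\xi_u\xi_v+\Gamma=Q_u(\xi_u\xi_v)$ is bounded by $5$ and is orthogonal to $(\mathsf E_u\varphi)^2$. Therefore

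$$|\langle\varphi^2,\xi_u\xi_v+\Gamma\rangle|\le5\,\mathbb E\big|\varphi^2-(\mathsf E_u\varphi)^2\big|\le10\|\varphi\|\|Q_u\varphi\|\le10\|\varphi\|\sqrt{\mathcal E(\varphi)}.$$

Add the three errors and average over $r,r'\in[0,\tau]$. $\square$

**Time averages.** Choose the constant in Theorem 3 so that $\tau\le1$ and $C_0\sqrt{\Delta\tau}\le\alpha/16$. Note that $\alpha\le1$. By Lemma 1,

$$|\langle\varphi^2,V\rangle|\le\frac\alpha8\|\varphi\|^2+\frac{4C_0^2}{\alpha}\mathcal E(\varphi).$$

Set $\lambda=\alpha\tau/(4C_0^2)\le\alpha/400$. Since $e^{\lambda V}\le1+\lambda V+25\lambda^2$,

$$\langle\varphi^2,e^{\lambda V}\rangle\le\Big(1+\frac{3\lambda\alpha}{16}\Big)\big(\|\varphi\|^2+\tau\mathcal E(\varphi)\big).$$

For $\varphi=K_{\tau/2}\psi$, the last factor equals $\langle\psi,e^{-\tau H}(I+\tau H)\psi\rangle$, which is at most $\|\psi\|^2$. The positive semidefinite operator $G=K_{\tau/2}e^{\lambda V}K_{\tau/2}$ therefore has norm at most $e^{3\lambda\alpha/16}$. By stationarity,

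$$\mathbb E\exp\Big(\lambda\sum_{k=1}^nV(X^k)\Big)=\langle1,G^n1\rangle\le e^{3n\lambda\alpha/16}.$$

The same argument applies to $-V$. Markov's inequality gives

$$\Pr\Big(\Big|\frac1n\sum_{k=1}^nV(X^k)\Big|\ge\frac\alpha4\Big)\le2e^{-n\lambda\alpha/16}.\tag{9}$$

**Sampling noise.** Write $\delta_k^w=X_w^k-X_w^{k-1}$. Then

$$\delta_k^v\delta_{k+1}^u+\tau^2(a_ua_v)(X^k)=U_k+U_k',$$

where

$$U_k=\delta_k^v\big(\delta_{k+1}^u+\tau a_u(X^k)\big),\qquad U_k'=-\tau a_u(X^k)\big(\delta_k^v-\tau a_v(X^k)\big).$$

We have $|U_k|\le8$. Given $X^0,\dots,X^{k-1}$, the variable $U_k$ has mean zero and variance at most $16\tau^2$, because a nonzero increment requires a ring. Thus the odd-indexed terms form a martingale difference sequence, and so do the even-indexed terms.

By reversibility, $\mathbb E[\delta_k^v\mid X^k,X^{k+1},\dots]=\tau a_v(X^k)$. The $U_k'$ are therefore martingale differences in reversed time, and they are bounded by $8\tau$.

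Freedman's inequality shows that $|\sum U_k|$ and $|\sum U_k'|$ are both below $n\alpha\tau^2/8$, except with probability $6e^{-cn\alpha^2\tau^2}$. Together with (9), this proves (8) except with probability $8e^{-cn\alpha^2\tau^2}$. A union bound over the pairs completes the proof. $\square$

### 9.2 The Proof of Theorem 4

Constants here depend on $\beta,\Lambda$. Condition on the past at the beginning of a window, and let $x$ be the current state. Since $R$ is determined by time $\tau$,

$$\mathbb EW=-x_v\,q(1-q)\int_\tau^{2\tau}(\mathbb E_1-\mathbb E_0)\big[\mu_u(X(t))-X_u(t)\big]dt.$$

Split the bracket as $f(t)+e(t)$, where

$$f(t)=\mu_u(X_{T_1}(t),x_{T_2})-X_u(t),\qquad e(t)=\mu_u(X(t))-\mu_u(X_{T_1}(t),x_{T_2}).$$

The term $f(t)$ is a bounded function of the record of $T_1$. By Theorem 2 and Pinsker's inequality,

$$|(\mathbb E_1-\mathbb E_0)f(t)|\le C\sqrt{\tau+s\tau^3}.$$

Under either $\mathbb P_j$, no member of $\partial u\setminus\{v\}$ rings in the window, except with probability $C\tau$. Suppose none does. Then $e(t)=0$ unless $\theta_{uv}\ne0$ and $X_v(t)\ne x_v$, in which case

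$$-x_v\operatorname{sign}(\theta_{uv})\,e(t)\ge2\beta/\cosh^2\Lambda.$$

Under $\mathbb P_0$, the event $X_v(t)\ne x_v$ has probability at most $\tau$. If $\theta_{uv}\ne0$, then under $\mathbb P_1$ it has probability at least $(1-\tanh\Lambda)/2$. To see this, condition on all clocks and on the state just before the last ring of $v$ preceding $t$.

Take $\tau=cs^{-1/3}$ with $c$ small. Whatever $x$ is, we obtain

$$|\mathbb EW|\le\tfrac14\alpha'q(1-q)\tau\quad\text{if }\theta_{uv}=0,$$

$$\operatorname{sign}(\theta_{uv})\,\mathbb EW\ge\tfrac34\alpha'q(1-q)\tau\quad\text{otherwise}.$$

Moreover, $|W|\le2$ and $\mathbb EW^2\le4\tau^2$. By Freedman's inequality, the test errs with probability at most $2e^{-cn\tau^2}$. Take $n=C\tau^{-2}\log(m/\epsilon)$ and a union bound over the pairs. The total duration is $2\tau n$. $\square$

### 9.3 The Proof of Theorem 5

We pass to the limit $A\to\infty$, bound the probability of a wrong guess, and couple the two models.

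**The limiting dynamics.** An update switches a variable with probability $\sigma(z)=1/(1+e^{-z})$, where $z$ is the resulting change in log-weight. By (6), as $A\to\infty$ these probabilities converge on legal states to the following rules.

- Illegal tapes are never entered, and locks are never removed.
- If no sign is pending, sign $a$ is written at rate $N\sigma(ay_{\pi(\ell+1)})$. The total rate is $N$, and the sign equals the current port value with probability $\sigma(1)>1/2$.
- A pending sign is locked at rate $N$ and erased at rate at most one.

These rules do not involve $b(w)$, so they are the same in both models.

The state space and the observation time are finite. We can therefore fix a finite $A$ for which each model's record is within total variation $1/20$ of its limit. It remains to show that the two limits are within $1/10$ of each other.

**Lemma 2.** In the limiting dynamics of $P_{\rm on}$, for every $t\in[3\tau,k]$, each partition's guess at time $t$ is wrong with probability at most $C\tau$.

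**Proof.** By symmetry, consider the guess of $X_v$ made by $T_1$. Note that $1/k\le\tau$, and that $\tau$ is small for large $k$. A tape is exhausted by time $k$ with probability at most $Nk/L=1/k$, so we may treat the tapes as infinite.

Condition on the state at $t-3\tau$. On the window $[t-3\tau,t]$, modify the process by suppressing erasures and by removing the effect of pending signs on port updates. The modified process agrees with the original unless a pending variable, or the port it is reading, rings. This has probability at most $12\tau$.

In the modified process, each tape takes *steps*, alternately writing and locking, at the points of a rate-$N$ Poisson process. A round takes $n_0$ steps. Each written sign is the current port value times an independent noise sign, which equals $+1$ with probability $\sigma(1)$.

Let $\eta=k^{-2}$. The following events hold together except with probability $O(\tau)$.

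1. The variable $v$ does not ring in the window. Call its value $\nu$.
2. No port rings within distance $\eta$ of $t$, $t-\tau$ or $t-2\tau$. This fails with probability $O(k\eta)$.
3. Throughout the window, each tape's step count is within $N\eta/10$ of $N$ times the elapsed time. By Kolmogorov's maximal inequality, this fails with probability $O(1/(N\eta^2))=O(k^{-2})$.
4. In the first $N$ rounds begun in the window on either tape, every group of $r$ noise signs has a positive sum. By Hoeffding's inequality, this fails with probability at most $2N(2k+1)e^{-cr}$, which is at most $1/k$ for large $C_1$.

We have $n_0=o(N\eta)$ and $|Dn_0-N\tau|\le n_0$. By event 3, the round defining $M_j$ at time $t$ therefore takes place within distance $\eta$ of $t-j\tau$, for $j=0,1,2$. By events 2 and 4, $M_j$ is exactly the sum of the receivers of $T_1$ at time $t-j\tau$.

Similarly, at every time in $[t-2\tau,t]$, the latest completed round of $T_2$ began inside the window. By events 1 and 4, its reading of $v$ is $\nu$. So $b(w)=2\nu$ on the senders of $T_2$ throughout $[t-2\tau,t]$.

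Consider an auxiliary copy of the $k$ pairs formed by the senders of $T_2$ and the receivers of $T_1$. Start it from their state at time $t-2\tau$, with the same clocks and update randomness, but fix the senders' entry of $b$ at $2X_v(t-3\tau)$. On events 1–4 this entry is $2\nu$, and the copy agrees with the modified process. We analyze the copy without conditioning on those events, writing $\nu=X_v(t-3\tau)$. Given the past at $t-2\tau$, its $k$ pairs are independent.

Let $S(z)$ and $Y(z)$ be the sender and the receiver of one pair at time $t-2\tau+z$. Their conditional means satisfy

$$\frac d{dz}\big(e^z\,\mathbb EY\big)=\rho\,e^z\,\mathbb ES,\qquad \frac d{dz}\big(e^z\,\mathbb ES\big)=e^z\,\mathbb E\tanh(2\nu+Y).$$

Since $\nu\tanh(2\nu+Y)\ge\rho$, the second derivative of $\nu e^z\mathbb EY$ is at least $\rho^2$. Consequently,

$$J=\nu\big(e^{2\tau}Y(2\tau)-2e^\tau Y(\tau)+Y(0)\big)$$

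has mean at least $\rho^2\tau^2$. It is bounded by an absolute constant, and it takes a fixed value unless the receiver rings. Its variance is therefore $O(\tau)$.

By Freedman's inequality, the sum of $J$ over the $k$ pairs is positive except with probability $2e^{-ck\tau^3}$. This is at most $1/k$ for large $C_1$. When the sum is positive and events 1–4 hold, the guess (7) equals $\nu=X_v(t)$. $\square$

**The coupling.** Run the two limiting dynamics with the same clocks and update randomness. In a common state, their update probabilities differ only at a test variable whose partition currently guesses wrongly. The records can therefore first separate only when such a variable rings.

By Lemma 2, for $t_{\rm obs}\le k$ the expected number of these rings under $P_{\rm on}$ is at most

$$2\,(3\tau+C\tau\,t_{\rm obs}).$$

For large $k$, this is at most $1/10$ whenever $t_{\rm obs}\le c'/\tau$ with $c'$ a small absolute constant. Since $1/\tau$ has order $(s/\log s)^{1/3}$, the theorem follows. $\square$
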